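\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\W}{\mathbb{W}_y}
\newcommand{\Q}{\mathbb{Q}_y}
\newcommand{\Bes}{\mathbb{B}^\delta_y}
\newcommand{\BZ}{\mathbb{BZ}^\delta_y}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\eps}{\varepsilon}

\title{Exact simulation of a diffusion with a finite entrance boundary:\\
a proof without stochastic calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion with a finite entrance boundary can be sampled without
discretization bias by proposing biased Bessel paths and testing them against
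a Poisson process. The theorem that justifies this, due to Jenkins, was proved
by assuming Girsanov's formula and applying It\^o's. This paper proves it by a
change of variables in a finite-dimensional Gaussian integral, followed by
bounded convergence. The argument uses no stochastic integral, quadratic
variation or martingale. It covers every case of the original theorem and does
not need the hypothesis that Girsanov's formula holds.
\end{abstract}

\section{Introduction}

Few diffusions have a known transition density, and simulating the others on a
time grid introduces a bias. The exact algorithms of \citet{BR05} and
\citet{BPR06,BPR08} remove the bias by rejection sampling: a Brownian candidate
is kept if no point of an independent Poisson process falls below a curve
determined by that candidate. Near an entrance boundary Brownian candidates
can be very costly. Building on an idea of \citet{SGE13}, \citet{J13} used
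Bessel candidates instead. His main result (his Theorem~1) is that the accepted
paths have exactly the target law.

The usual proof of such a result starts from Girsanov's formula, which contains
a stochastic integral, and then uses It\^o's formula to take that integral out
again. This is the route of \citet{J13} and of the general treatment by
\citet{PJR16}; recent work on path-space rejection sampling also starts from
Girsanov's theorem \citep{CCRZ26}. Alternatively one can change measure through
the generator, as in \citet{PR02}, at the price of showing that a local
martingale is a true martingale. Yet the conclusion involves only ordinary
integrals, and my aim is to reach it by ordinary calculus.

The idea can be seen in the equation $dY_t=-\theta Y_t\,dt+dB_t$. Suppose that
a path is linear between the values $x_0,\dots,x_n$, taken at intervals of
length $\eps=T/n$. The noise needed to produce it has increments
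\[
x_i-x_{i-1}+\tfrac12\theta\eps\,(x_{i-1}+x_i).
\]
Insert these into the Gaussian density. The cross terms telescope to
$-\theta(x_n^2-x_0^2)/2$, a function of the endpoints alone. The Jacobian is
$(1+\theta\eps/2)^n$, and its limit $e^{\theta T/2}$ is the factor normally
supplied by It\^o's formula. The same happens for a general drift, provided it
is averaged along each segment.

The ingredients are old. Transforming Wiener integrals by means of polygonal
paths and Jacobians is the method of \citet{CM49}, who treat far more general
maps; theirs is the closest earlier argument to the one given here. Physicists
use the Jacobian in the same way when deriving the Onsager--Machlup action
\citep[see][]{CL17}. The averaged drift is known in numerical analysis as a
discrete gradient, or average vector field \citep{MQR98,QM08}, and the Poisson
test is that of \citet{BPR06}. What I contribute is their assembly into a short
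and complete proof of Jenkins's theorem, in which the approximating densities
converge boundedly on every continuous path and no estimate is needed at the
boundary.

Section~\ref{sec:overview} describes the algorithm and its assumptions.
Section~\ref{sec:density} carries out the change of variables, and
Section~\ref{sec:exact} deduces the theorem. Section~\ref{sec:discussion}
compares the two proofs.

\section{Overview of the exact algorithm with Bessel candidates}
\label{sec:overview}

Fix $y>0$ and $0<T<\infty$. Let $C$ be the space of continuous paths
$w:[0,T]\to\R$ with $w_0=y$, equipped with the uniform distance, and let $C_+$
consist of the strictly positive ones. Write $\W$ for the law on $C$ of
$y+B$, where $B$ is a standard Brownian motion. We consider equations
\begin{equation}\label{eq:sde}
Y_t=y+\int_0^t a(Y_s)\,ds+B_t,\qquad 0\le t\le T.
\end{equation}

The setting of \citet{J13} involves two of them. The \emph{target} $\Q$ is the
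law of a solution with $a=\alpha$, for which $0$ is an entrance boundary and
$\infty$ is natural. Neither boundary is reached, so its paths lie in $C_+$.
The \emph{Bessel process} of dimension $\delta\ge2$, with law $\Bes$, solves
\eqref{eq:sde} with $a=\beta$, where $\beta(u):=(\delta-1)/(2u)$, and its paths
also lie in $C_+$ \citep[Chapter~XI, \S1]{RY99}. Nothing else about either
process will be used.

Choose $u_0>0$ and put $\tA(u):=\int_{u_0}^u(\alpha-\beta)(v)\,dv$. Jenkins's
assumptions, with his labels, are these.
\begin{itemize}
\item[(B1)] $\Q\ll\Bes$, with density
$\exp\{\int_0^T(\alpha-\beta)(Y_t)\,dY_t
-\frac12\int_0^T(\alpha^2-\beta^2)(Y_t)\,dt\}$.
\item[(B2)] $\alpha$ is continuously differentiable on $(0,\infty)$.
\item[(B3)] $k:=\inf_{u>0}\frac12(\alpha^2-\beta^2+\alpha'-\beta')(u)>-\infty$.
\item[(B4)] $Z:=\int e^{\tA(w_T)}\,\Bes(dw)<\infty$.
\end{itemize}
I shall not use (B1). The other three are needed to define the algorithm. It
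draws a candidate $Y$ from the \emph{biased} Bessel law
\[
\BZ(dw):=Z^{-1}e^{\tA(w_T)}\,\Bes(dw),
\]
and independently a unit-rate Poisson process $\Phi$ on
$[0,T]\times[0,\infty)$, whose law is denoted $\LL$. With
\[
\tphi:=\tfrac12(\alpha^2-\beta^2+\alpha'-\beta')-k\ \ge0,
\]
the candidate is accepted when $\Phi$ lies in the epigraph of
$t\mapsto\tphi(Y_t)$, that is, on the event
\[
\tG:=\{v\ge\tphi(Y_t)\text{ for every }(t,v)\in\Phi\}.
\]

\section{The density of a positive diffusion}
\label{sec:density}

Since the noise in \eqref{eq:sde} is additive, the equation can be read one
path at a time, as
\[
w_t=b_t+\int_0^t a(w_s)\,ds,\qquad b\in C.
\]
We need the Picard--Lindel\"of theorem for this equation, in the following
form. If $a$ is locally Lipschitz on an open interval, there is at most one
continuous solution with values in that interval. If $a$ is Lipschitz on $\R$,
there is a solution for every $b\in C$, and it depends continuously on $b$.

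For a continuously differentiable $a$ and a path $w$ in its domain, set
\[
D_a(w):=\exp\left\{\int_y^{w_T}a(u)\,du
-\frac12\int_0^T(a^2+a')(w_t)\,dt\right\}.
\]
The next formula is well known; the point is to prove it directly.

\begin{proposition}\label{prop:density}
Let $a$ be continuously differentiable on $(0,\infty)$, and let $Y$ be a
solution of \eqref{eq:sde} with paths in $C_+$. Then
$\PP(Y\in E)=\int_E D_a\,d\W$ for every Borel set $E\subseteq C_+$.
\end{proposition}

\begin{proof}
We first find the law of the solution on the whole line when $a\in C^1(\R)$ has
compact support. Let $\Psi:C\to C$ recover the noise from the path:
\[
(\Psi w)_t:=w_t-\int_0^t a(w_s)\,ds.
\]

\emph{Change of variables.} Let $\eps=T/n$, with $n$ so large that
$\eps\sup|a'|\le1$. For $w\in C$ write $x_i=w_{i\eps}$ and
$\Delta x_i=x_i-x_{i-1}$, and let $\pi_nw$ be the piecewise linear path through
the points $(i\eps,x_i)$. Put
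\[
a_i:=\int_0^1a(x_{i-1}+s\Delta x_i)\,ds,\qquad
c_i:=\frac{\partial a_i}{\partial x_i}
=\int_0^1s\,a'(x_{i-1}+s\Delta x_i)\,ds.
\]
The values $z_i:=(\Psi\pi_nw)_{i\eps}$ satisfy $z_0=y$ and
$\Delta z_i=\Delta x_i-\eps a_i$. Thus $z_i$ depends only on $x_1,\dots,x_i$,
and $\partial z_i/\partial x_i=1-\eps c_i\ge\frac12$. Solving for
$x_1,\dots,x_n$ in turn shows that $x\mapsto z$ is a $C^1$ bijection of $\R^n$.
Its Jacobian matrix is triangular, with determinant $\prod_i(1-\eps c_i)>0$.
Moreover $a_i\Delta x_i=\int_{x_{i-1}}^{x_i}a(u)\,du$, so
\[
-\sum_i\frac{(\Delta z_i)^2}{2\eps}
=-\sum_i\frac{(\Delta x_i)^2}{2\eps}
+\int_y^{x_n}a(u)\,du-\frac\eps2\sum_ia_i^2 .
\]
Up to an additive constant, the left side is the logarithm of the joint density
of Brownian motion at the grid times, evaluated at $z$. Substituting $z=z(x)$
therefore gives, for bounded continuous $F:C\to\R$,
\begin{equation}\label{eq:finite}
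\int F(\pi_nw)\,\W(dw)=\int F(\pi_n\Psi\pi_nw)\,D^{(n)}(w)\,\W(dw),
\end{equation}
where
\[
D^{(n)}(w):=\exp\left\{\int_y^{w_T}a(u)\,du-\frac\eps2\sum_ia_i^2\right\}
\prod_i(1-\eps c_i).
\]

\emph{Passage to the limit.} Fix any $w\in C$ and let $n\to\infty$. By uniform
continuity, $a_i-a(x_i)\to0$ and $c_i-\frac12a'(x_i)\to0$ uniformly in $i$.
Since $\log(1-\eps c_i)=-\eps c_i+O(\eps^2)$, convergence of Riemann sums gives
$D^{(n)}(w)\to D_a(w)$. Also $\pi_nw\to w$, and $\pi_n\Psi\pi_nw\to\Psi w$
because $\Psi$ is continuous and $\pi_n$ does not increase distances. Finally,
$0<D^{(n)}\le\exp\{\int_\R|a|+T\sup|a'|\}$. Bounded convergence in
\eqref{eq:finite} yields
\[
\int F\,d\W=\int(F\circ\Psi)\,D_a\,d\W .
\]
So $\Psi$ carries the measure $D_a\,d\W$ to $\W$. By Picard--Lindel\"of, $\Psi$
is a homeomorphism of $C$. Hence the solution $\Psi^{-1}(y+B)$ of
\eqref{eq:sde} has law $D_a\,d\W$.

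\emph{Restriction to positive paths.} Now let $a$ and $Y$ be as in the
statement. Let $C_m$ be the set of paths in $C$ with values in $(1/m,m)$. Choose
$\hat a\in C^1(\R)$ with compact support and equal to $a$ on $[1/m,m]$, and let
$X$ solve \eqref{eq:sde} with drift $\hat a$ and the same $B$. If either $X$ or
$Y$ lies in $C_m$, then that path solves both equations, and $X=Y$ by
uniqueness. For Borel $E\subseteq C_m$ it follows that
\[
\PP(Y\in E)=\PP(X\in E)=\int_ED_{\hat a}\,d\W=\int_ED_a\,d\W .
\]
The sets $C_m$ increase to $C_+$, so monotone convergence completes the proof.
\end{proof}

\section{Exactness of the algorithm}
\label{sec:exact}

We can now prove Theorem~1 of \citet{J13}, without (B1) and with the
acceptance probability made explicit.

\begin{theorem}\label{thm:main}
Assume (B2)--(B4), and let $(Y,\Phi)\sim\BZ\otimes\LL$. Then $\tG$ has
probability $Z^{-1}e^{\tA(y)+kT}>0$, and the conditional law of $Y$ given $\tG$
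is $\Q$.
\end{theorem}

\begin{proof}
Given $Y=w\in C_+$, the number of points of $\Phi$ below the graph of
$t\mapsto\tphi(w_t)$ is Poisson with mean $\int_0^T\tphi(w_t)\,dt$, and $\tG$
is the event that this number is zero. By the definitions of $\tA$ and $\tphi$,
\[
e^{-\int_0^T\tphi(w_t)\,dt}\;e^{\tA(w_T)}\,D_\beta(w)
=e^{\tA(y)+kT}\,D_\alpha(w).
\]
Divide by $Z$ and integrate against $\W$ over a Borel set $E\subseteq C_+$.
Proposition~\ref{prop:density}, with $a=\beta$ on the left and $a=\alpha$ on
the right, gives
\begin{equation}\label{eq:main}
(\BZ\otimes\LL)(\{Y\in E\}\cap\tG)=Z^{-1}e^{\tA(y)+kT}\,\Q(E).
\end{equation}
Taking $E=C_+$ gives the probability of $\tG$, and dividing by it gives the
conditional law.
\end{proof}

As in the original theorem, $\delta\ge2$ need not be an integer and $\tphi$
need not be bounded above. The time grid belongs to the proof only, and the
algorithm is unchanged.

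\section{Discussion}
\label{sec:discussion}

The simplification obtained here lies in what the proof depends on. If (B1) and
It\^o's formula are granted at no cost, Jenkins's argument takes fewer lines
than mine, and I do not claim to have shortened that deduction. Those two
inputs, however, carry all of its analytic content. Indeed, given (B1) and the
Poisson probability above, comparison of densities shows that \eqref{eq:main}
is equivalent to
\[
\tA(Y_T)-\tA(y)=\int_0^T\tA'(Y_t)\,dY_t+\frac12\int_0^T\tA''(Y_t)\,dt,
\qquad\Bes\text{-a.s.},
\]
which is exactly the instance of It\^o's formula that the original proof cites.
Written out in full, that route needs the construction of the stochastic
integral, quadratic variation and It\^o's formula, together with a localized
Girsanov theorem whenever (B1) has to be checked. The proof of
Proposition~\ref{prop:density} replaces all of these. Read in the other
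direction, the same comparison shows that Theorem~\ref{thm:main} and It\^o's
formula imply (B1), in agreement with Jenkins's remark that this assumption is
readily satisfied.

The saving comes from averaging the drift. With the Euler value $a(x_{i-1})$ in
place of $a_i$, the Jacobian would be $1$ and the cross term would be
$\sum_ia(x_{i-1})\Delta x_i$. One would then have to prove that these sums
converge in probability, identify the limit, and show that the resulting
densities are uniformly integrable. With $a_i$ the cross term does not depend
on $n$ at all, and the coefficient of $a'$ in the limit is simply
$\int_0^1s\,ds=\frac12$.

Lastly, the proof used neither the form of $\beta$ nor the position of the
boundaries. On any open interval, replace the intervals $(1/m,m)$ by an
increasing sequence of relatively compact open subintervals that exhaust it.
Theorem~\ref{thm:main} then holds for any target and candidate that remain in
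the interval, have continuously differentiable drifts, and satisfy the
analogues of (B3) and (B4). This includes the case of two finite entrance
boundaries. For a practical algorithm one must still be able to sample the
candidate's biased endpoint and its bridges, and to bound $\tphi$ along them,
and the present argument does not address those tasks.

\end{document}
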